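# The orientation model for vertex coloring on forests: complete descriptions and lifting procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a complete linear description, in the original variables, of the polytope of the orientation model for vertex coloring on every forest. We also settle a conjecture of Delle Donne and Marenco on their alternating spiral path inequalities. Together with the bounds and the path inequalities, these describe the polytope of every forest when there are at most three colors. With four or more colors, they fail on every tree that contains a path on eight vertices. Allowing gaps in the spirals gives a complete description for paths. For full-dimensional polytopes, we characterize when lifting two facets along a path that joins two otherwise disjoint graphs yields a facet. The earlier sufficient conditions covered a single edge. Finally, a lifting procedure along trees shows that, with six or more colors, facets of trees can have exponentially large coefficients.

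KEYWORDS: vertex coloring, orientation model, complete descriptions, facet-generating procedures.

## 1. Introduction

Let $G=(V,E)$ be a graph and let $C=\{0,\dots,m\}$, with $m\ge1$, be a set of colors. The *orientation model* [2] records a proper coloring by the color $x_v$ of each vertex and by one binary variable per edge, with $y_{uv}=1$ if and only if $x_u<x_v$. We write $y_{vu}=1-y_{uv}$. The resulting points $(x,y)$ are called *solutions*, and $P_{\rm col}(G)$ is their convex hull.

Delle Donne and Marenco [3] introduced a *path lifting* procedure, which combines two valid inequalities along a path by means of a real parameter $\theta$. They gave sufficient conditions for it to produce a facet when the path is a single cut edge [3, Theorem 3.2], and they asked which values of $\theta$ give facets. By iterating the procedure they obtained the *alternating spiral path inequalities* (ASPI). On the basis of experiments with up to seven vertices, they conjectured that this family describes $P_{\rm col}(G)$ when $G$ is a path, and possibly when $G$ is a tree. We know of no later progress on these questions.

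We prove the following results.

- A family of *rod inequalities*, valid for all graphs, completes the description of $P_{\rm col}(G)$ for every forest (Theorem 2.4).
- Suppose that a path with at most $m$ edges joins two otherwise disjoint graphs and that the polytope is full-dimensional. We give necessary and sufficient conditions for the path lifting of two facets, one on each side, to be a facet, and we determine $\theta$ (Theorem 3.1).
- A lifting procedure along trees has an exact facet criterion for $|C|\ge4$ (Theorem 3.2). It produces exponentially large coefficients for $|C|\ge6$ (Corollary 3.3).
- The conjecture holds for all forests if $|C|\le3$. If $|C|\ge4$, it fails for every tree containing a path on eight vertices (Theorem 4.3). Theorem 4.2 gives a corrected family for paths.

Several of our tools come from earlier work. Indicators of the events $x_v\ge c$ underlie the partial-ordering models [5]. Rounding with one common random threshold is standard [1]. A cyclic version was recently applied to list 3-coloring polytopes in [9]. The decomposition (4) below is analogous to that of marked order polytopes [7], and facet normals are read from Minkowski sums in a similar way in [8]. Compact extended formulations for forests already follow from [6], so our contribution concerns the original space. Polytopes in the orientation variables alone are studied in [4].

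Put $[m]=\{1,\dots,m\}$. Paths are read in a fixed direction, and $|W|$ is the number of edges of $W$. For a path or walk $W=(w_0,\dots,w_k)$ let

$$D(W)=1-\sum_{i=1}^{k}y_{w_{i-1}w_i}.$$

In a solution, an edge of $W$ along which the color increases is an *ascent*, and $W$ is *descending* if it has no ascent. Thus $D(W)=1$ if $W$ is descending, and $D(W)\le0$ otherwise. The *basic inequalities* are the bounds $0\le y\le1$ and the path inequalities of [3], which read $D(W)\le0$ for $|W|=m+1$. The *slack* of an inequality is its larger side minus its smaller side.

**Lemma 1.1.** *Let $m\ge2$.*

1. *If $G$ is a forest, then $P_{\rm col}(G)$ is full-dimensional.*
2. *Suppose that $P_{\rm col}(G)$ is full-dimensional and that $u$ is not isolated. On the solutions of any facet, $x_u$ is not constant and takes some value in $\{1,\dots,m-1\}$.*

*Proof.* 1. Consider an equation satisfied by all solutions, and a leaf $\ell$ with neighbor $p$. Taking $x_p=0$ and $x_\ell\in\{1,2\}$ shows that $x_\ell$ does not occur in it. Taking $x_p=1$ and $x_\ell\in\{0,2\}$ then shows that $y_{p\ell}$ does not occur. Delete $\ell$ and use induction; isolated vertices are trivial.

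2. Let $u'$ be a neighbor of $u$. By permuting colors, $(x_u,x_{u'})$ can be any pair of distinct colors. Hence the functions $x_u-my_{u'u}$ and $x_u-a$, for $0<a<m$, take both signs on $P_{\rm col}(G)$, so none of them vanishes on a facet. The first one vanishes at every solution with $x_u\in\{0,m\}$. □

## 2. New valid inequalities for $P_{\rm col}(G)$

### 2.1. Rod inequalities

A *cell* is a pair $(v,c)$ with $v\in V$ and an integer *level* $0\le c\le m+1$. It is *inner* if $c\in[m]$, and *outer* otherwise.

A *rod* $R$ is a path $(w_0,\dots,w_k)$, $k\ge1$, placed on the cells $(w_i,c+k-i)$ for some $0\le c\le m+1-k$. Its two *ends* are ${\rm top}(R)=(w_0,c+k)$ and ${\rm bot}(R)=(w_k,c)$.

**Definition 2.1.** *Let $\pi\in\mathbb R^V$, with positive and negative parts $\pi^+,\pi^-\ge0$. A $\pi$-packing assigns weights $\theta_R\ge0$ to the rods so that, for every inner cell $(v,c)$,*

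- *the rods with top $(v,c)$ have total weight at most $\pi_v^+$, and*
- *the rods with bottom $(v,c)$ have total weight at most $\pi_v^-$.*

*The associated rod inequality is*

$$Z_\pi(x):=\sum_{v\in V}\big(\pi_v^+x_v+\pi_v^-(m-x_v)\big)\ \ge\ \sum_R\theta_RD(R).\tag{1}$$

Note that $Z_\pi(x)$ equals $\pi x$ plus a constant. We call a vertex *positive* or *negative* according to the sign of $\pi_v$.

**Proposition 2.1.** *The rod inequalities are valid for $P_{\rm col}(G)$, for every graph $G$.*

*Proof.* Given a solution, put $q_{v,c}=\mathbf 1[x_v\ge c]$. Every rod satisfies

$$q_{{\rm top}(R)}+\big(1-q_{{\rm bot}(R)}\big)\ge D(R).\tag{2}$$

Indeed, if the left side is zero, then $x_{w_0}-x_{w_k}<k$, so the path is not descending. Multiply (2) by $\theta_R$ and sum over all rods. Outer ends contribute zero to the left side. Since $\sum_{c\in[m]}q_{v,c}=x_v$, the packing conditions give (1). □

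### 2.2. A complete description for forests

Let $X(y)=\{x:(x,y)\in P_{\rm col}(G)\}$. If $y$ is a 0/1 vector, total unimodularity gives

$$X(y)=\{x:\ 0\le x\le m,\ \ x_v-x_u\ge1\text{ whenever }y_{uv}=1\}.$$

**Lemma 2.2.** *Let $G$ be a forest. Then $(x,y)\in P_{\rm col}(G)$ if and only if there are numbers $q_{v,c}\in[0,1]$, one per cell, with $q_{v,0}=1$, $q_{v,m+1}=0$ and*

$$x_v=\sum_{c\in[m]}q_{v,c},\qquad q_{v,c}-q_{u,c+1}\le y_{uv}\tag{3}$$

*for all $v$, all neighbors $u$ of $v$, and $0\le c\le m$.*

*Moreover, if $X(y)\ne\emptyset$, then there are 0/1 vectors $y^1,\dots,y^r$ and positive numbers $\lambda_i$ of sum one such that*

$$X(y)=\lambda_1X(y^1)+\dots+\lambda_rX(y^r).\tag{4}$$

*Proof.* The indicators used in Proposition 2.1 satisfy (3), so the condition is necessary.

Conversely, let $q$ satisfy the condition. The case $c=0$ of (3) gives $0\le y\le1$. A termwise inequality between two lists survives when both lists are sorted. We may therefore assume that $q_{v,c}$ is nonincreasing in $c$ for every $v$.

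Since $G$ is a forest, there are reals $h_v$ with $h_v-h_u\equiv y_{uv}\pmod1$ on every edge. Choose $\tau$ uniformly in $[0,1)$, and let $\tau_v$ be the fractional part of $\tau+h_v$. Define $\xi_v\in C$ by

$$q_{v,\xi_v+1}\le\tau_v<q_{v,\xi_v}.$$

Each $\tau_v$ is uniform, so $\xi_v$ has mean $x_v$.

Consider an edge $uv$. If $\tau_v\ge y_{uv}$, then

$$\tau_u=\tau_v-y_{uv}<q_{v,\xi_v}-y_{uv}\le q_{u,\xi_v+1},$$

and hence $\xi_u>\xi_v$. If $\tau_v<y_{uv}$, then $\tau_u=\tau_v+y_{vu}\ge y_{vu}$, and the same argument gives $\xi_v>\xi_u$. Thus $\xi$ is a proper coloring, and $\xi_u<\xi_v$ has probability $y_{uv}$. This shows that $(x,y)\in P_{\rm col}(G)$.

The orientation of $\xi$ depends on $\tau$ and $y$, but not on $q$. Let $y^i$ be the orientations that occur with positive probability $\lambda_i$. Conditioning on the orientation gives the inclusion $\subseteq$ in (4). The other inclusion follows from convexity and $y=\sum_i\lambda_iy^i$. □

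**Lemma 2.3.** *Let $G$ be a forest, let $y$ satisfy the basic inequalities, and let $\pi\in\mathbb R^V$. Then $X(y)\neq\emptyset$ and*

$$\min_{x\in X(y)}Z_\pi(x)=\max\Big\{\sum_R\theta_RD(R):\theta\text{ is a }\pi\text{-packing}\Big\}.$$

*If $\pi$ is integral, then some optimal packing is integral.*

*Proof.* Rods with two outer ends have $D(R)\le0$, and all other rods have bounded weight. So the maximum is finite. Each rod occurs in at most one top constraint and at most one bottom constraint, so the constraint matrix is totally unimodular. This proves the last assertion.

The dual program has variables $\alpha_{v,c},\beta_{v,c}\ge0$ on the inner cells; set $\alpha_{v,m+1}=\beta_{v,0}=0$. It minimizes $\sum_v\sum_{c\in[m]}(\pi_v^+\alpha_{v,c}+\pi_v^-\beta_{v,c})$ subject to

$$\alpha_{{\rm top}(R)}+\beta_{{\rm bot}(R)}\ge D(R)\quad\text{for every rod }R.$$

Take an optimal dual solution, and let $q_{v,c}$ be the largest of the following numbers:

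- (i) zero;
- (ii) $1-\beta_{v,c}$, if $c=0$, or if $c\in[m]$ and $v$ is negative;
- (iii) $D(R)-\beta_{{\rm bot}(R)}$, for each rod $R$ with top $(v,c)$.

Then $0\le q\le1$ and $q_{v,0}=1$, and the dual constraints give $q_{v,m+1}=0$. For $c\in[m]$ we have $q_{v,c}\le\alpha_{v,c}$ if $v$ is positive, and $1-q_{v,c}\le\beta_{v,c}$ if $v$ is negative.

We check that $q_{v,c}-y_{uv}\le q_{u,c+1}$, according to the case that attains $q_{v,c}$. Case (i) is trivial. In case (ii), use the rod with top $(u,c+1)$ and bottom $(v,c)$. In case (iii), if $u$ is not on $R$, extend $R$ by the new top $(u,c+1)$. If $u$ is on $R$, it is the second vertex of $R$ because $G$ is a forest. Then $q_{v,c}\le1-y_{vu}=y_{uv}$.

By Lemma 2.2, $q$ gives a point $x\in X(y)$, and $Z_\pi(x)$ is at most the dual optimum. Proposition 2.1 gives the reverse inequality. □

**Theorem 2.4.** *Let $G$ be a forest.*

1. *$P_{\rm col}(G)$ is described by the basic inequalities and the rod inequalities with integral $\pi$ and $\theta$.*
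2. *Let $m\ge2$. Every facet is defined by a basic inequality, or by such a rod inequality for which $\pi^\perp$ is a hyperplane spanned by incidence vectors of subtrees of $G$ (single vertices included).*

*Proof.* 1. Let $(x,y)$ satisfy all these inequalities. By Lemma 2.3, $X(y)$ is nonempty and $\pi x\ge\min\{\pi x':x'\in X(y)\}$ for every integral $\pi$. Since $P_{\rm col}(G)$ is rational, $X(y)$ is defined by inequalities with integral normals. Hence $x\in X(y)$.

2. By Lemma 2.3, the basic inequalities describe the projection of $P_{\rm col}(G)$ onto the $y$ variables. This covers the facets without $x$ variables.

Now let $\pi x+\mu y\ge\gamma$ define a facet, with $\pi\ne0$ integral, and take $(x,y)$ in its relative interior. Then $x$ minimizes $\pi$ over $X(y)$. Thus the rod inequality of any packing that is optimal for $y$ is tight at $(x,y)$, and it defines the facet.

The face of $X(y)$ that minimizes $\pi$ has direction space $\pi^\perp$. By (4), this space is the sum of the direction spaces of faces of the polytopes $X(y^i)$. Each of the latter is defined by equations of the forms $\delta_v=0$ and $\delta_u=\delta_v$, with $uv\in E$. Hence it is spanned by incidence vectors of subtrees. □

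## 3. Lifting procedures

### 3.1. Facets from path lifting

Let $G$ consist of vertex-disjoint graphs $G_1\ni u$ and $G_2\ni v$, joined by a path $W=(w_0,\dots,w_d)$ from $u$ to $v$. The internal vertices of $W$ are new, and $1\le d\le m$. Assume that $P_{\rm col}(G)$ is full-dimensional, which forces $m\ge2$.

For $i=1,2$, let $\phi_i\ge0$ define a facet of $P_{\rm col}(G)$, where $\phi_i$ is an affine function of the variables of $G_i$. Path lifting [3, Theorem 3.1] produces inequalities of the form

$$\phi_1+\phi_2\ge\theta D(W).\tag{5}$$

Let $F_i$ be the set of colorings of $G_i$ with $\phi_i=0$, and put

$$A=\max_{F_1}x_u,\qquad B=\min_{F_2}x_v.$$

Let $\theta^*$ be the minimum of $\phi_1+\phi_2$ over the solutions in which $W$ is descending, and let $M$ be the set of minimizers.

**Theorem 3.1.** *In this setting, let $\theta>0$. Inequality (5) is valid if and only if $\theta\le\theta^*$. It defines a facet if and only if*

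- *(a) $\theta=\theta^*$ and $\phi_1$ is not constant on $M$;*
- *(b) $A\ge d-1$ and $B\le m-d+1$; and*
- *(c) if $(d,A,B)=(2,1,m-1)$, then $x_{w_1}$ is not an affine function of $\phi_1$ on $M$.*

*Proof.* The validity statement is immediate. Let $\theta\le\theta^*$, and let $F$ be the face defined by (5). Its solutions are of two types:

- **Type (i):** $\phi_1=\phi_2=0$ and $W$ has exactly one ascent.
- **Type (ii):** the solutions in $M$, provided that $\theta=\theta^*$.

Call the case in (c) *exceptional*. In that case a solution of type (i) has $x_{w_1}=m$ if the ascent is the first edge, and $x_{w_1}=0$ otherwise. So $\eta:=x_{w_1}-my_{uw_1}$ vanishes on type (i).

*Necessity.* If a condition fails, we exhibit an affine function that vanishes on $F$ and is not a multiple of the slack of (5).

- If $\theta<\theta^*$, take $\phi_1$.
- If $\phi_1=\kappa$ on $M$, take $\phi_1-\kappa D(W)$.
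- If $A<d-1$, the last edge of $W$ is never an ascent on $F$, so take $y_{w_{d-1}v}$. If $B>m-d+1$, take $y_{uw_1}$.
- If the case is exceptional and $x_{w_1}=\kappa'\phi_1+\kappa$ on $M$, take $\eta-\kappa'\phi_1-\kappa D(W)$.

*Sufficiency.* Since $\theta^*>0$, we have $A-B\le d-1$. By Lemma 1.1, $x_u$ and $x_v$ are nonconstant on $F_1$ and $F_2$, and they take values $a',b'\in\{1,\dots,m-1\}$, respectively.

Let $d\ge2$. A pair of colorings in $F_1\times F_2$ with $(x_u,x_v)=(a,b)$ extends to a solution of type (i), with the ascent on edge $p$, whenever

$$a\ge p-1,\qquad b\le m-d+p,\qquad a<m\ \text{ if }p=1,\qquad b>0\ \text{ if }p=d.$$

To see this, color $w_1,\dots,w_{p-1}$ with $p-2,\dots,0$, and color $w_p,\dots,w_{d-1}$ with $m,m-1,\dots$. We then say that $(a,b)$ *admits* $p$.

Let $\Lambda$ be an affine function that vanishes on $F$. In the exceptional case, subtract a multiple of $\eta$ so that $x_{w_1}$ does not occur in $\Lambda$. The result still vanishes on type (i), which is all that Claims 1–3 use.

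**Claim 1: the colors of $w_1,\dots,w_{d-1}$ do not occur in $\Lambda$.** Let $d\ge3$, and take $(a,b)=(A,B)$ and $x_{w_1}=0$. The vertices $w_2,\dots,w_{d-1}$ may receive any decreasing sequence from $\{B+1,\dots,m\}$. This set has at least $d-1$ elements, so each of these $d-2$ colors can be changed alone. Symmetrically, taking $x_{w_{d-1}}=m$ handles $w_1,\dots,w_{d-2}$.

Let $d=2$ and $A\ge2$. Then $B\ge1$, so $x_v$ takes a value $b\ge2$ on $F_2$. With $(A,b)$ we may choose $x_{w_1}=0$ or $x_{w_1}=1$. The case $B\le m-2$ is symmetric, and the remaining case is exceptional.

**Claim 2: all variables $y_{w_{p-1}w_p}$ have the same coefficient.** For $d=2$, the pair $(a',b')$ admits $1$ and $2$. For $d\ge3$:

- $(a',B)$ admits $1$ and $2$;
- $(A,B)$ admits $2,\dots,d-1$;
- $(A,b')$ admits $d-1$ and $d$.

The claim follows from Claim 1.

Thus $\Lambda=\Lambda_1+\Lambda_2+\mu D(W)$, where $\Lambda_i$ is an affine function of the variables of $G_i$.

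**Claim 3: $\Lambda_i$ is constant on $F_i$.** We have $\Lambda_1+\Lambda_2=0$ on every pair that extends to type (i). For $d=1$, every coloring in $F_1$ can be paired with a fixed coloring in $F_2$ that has $x_v>B\ge A$.

For $d\ge2$, every pair $(a,B)$ extends. It admits $1$ if $a<m$. If $a=m$, then $B\ge m-d+1\ge1$, and it admits $d$. So $\Lambda_1$ is constant on $F_1$, and the argument for $\Lambda_2$ is symmetric.

The two constants in Claim 3 sum to zero, and each $\phi_i$ defines a facet. Hence the original $\Lambda$ is a linear combination of $\phi_1$, $\phi_2$, $D(W)$ and, in the exceptional case only, $\eta$. Subtracting a multiple of the slack of (5) leaves a function $\kappa_1\phi_1+\kappa_2D(W)+\kappa_3\eta$. On $M$ this gives

$$\kappa_1\phi_1+\kappa_2+\kappa_3x_{w_1}=0.$$

Condition (c) yields $\kappa_3=0$, and then (a) yields $\kappa_1=\kappa_2=0$. □

**Remark 3.1.** For $d=1$, conditions (b) and (c) are void, so (a) alone characterizes the facets. The proof of [3, Theorem 3.2] uses its additional hypotheses to construct two solutions with $W$ descending and $(\phi_1,\phi_2)=(0,\theta)$ and $(\theta,0)$. This is one way of satisfying (a).

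### 3.2. Facets from tree lifting

We now lift along all edges of a tree at once. Let $m\ge3$, let $H$ be a tree with at least one edge, and let $\pi\in\mathbb R^{V(H)}$ satisfy $\pi_u\pi_v<0$ on every edge.

A subtree $S$ with at least one edge is *balanced* if its edges have positive weights whose sum around each $v\in V(S)$ is $|\pi_v|$. This implies $\pi(S):=\sum_{v\in V(S)}\pi_v=0$.

For $c=1,\dots,m-1$, choose a possibly empty family $\mathcal S_c$ of vertex-disjoint balanced subtrees. Form $G$ by attaching to each $v\in V(H)$ a new path $v=v^0,v^1,\dots,v^m$, called its *leg*. Put $\pi=0$ on the new vertices.

**Definition 3.1.** *The tree lifting inequality is the rod inequality of the following $\pi$-packing.*

- *Each edge $uv$ of a member of $\mathcal S_c$, with $u$ positive, gives an edge rod with top $(u,c+1)$ and bottom $(v,c)$. Its weight is that of the edge.*
- *Each inner cell $(v,c)$, $v\in V(H)$, that is not an end of an edge rod gives a rod of weight $|\pi_v|$ in the leg of $v$. This rod joins the cell to level $0$ if $v$ is positive, and to level $m+1$ if $v$ is negative.*

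**Theorem 3.2.** *The tree lifting inequality defines a facet of $P_{\rm col}(G)$ if and only if the incidence vectors of the vertex sets of the members of $\mathcal S_1\cup\dots\cup\mathcal S_{m-1}$ have rank $|V(H)|-1$.*

*Proof.* These vectors are orthogonal to $\pi$, so the rank is at most $|V(H)|-1$. If it is smaller, choose $\delta$, not a multiple of $\pi$, with $\delta(S)=0$ for every member $S$. On a tree $S$, the equations for the edge weights have a unique solution whenever $\pi(S)=0$, and this solution is linear in the numbers $|\pi_v|$. So all members remain balanced for $\pi\pm\varepsilon\delta$ when $\varepsilon$ is small. The inequality is then the average of two nonproportional valid inequalities, and it does not define a facet.

Assume now that the rank is $|V(H)|-1$, and let $F$ be the face defined by the inequality. All inner cells of $H$ are filled to capacity. So a solution lies in $F$ exactly when (2) is tight for every rod used.

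Put $z=x$ on the positive vertices and their legs, and $z=m-x$ on the negative vertices and their legs. Within a leg, ascents will refer to $z$, read away from $H$. Let $I_v\subseteq[m]$ be the set of lengths of the rods in the leg of $v$; note that $1\in I_v$. The rod of length $i$ is tight when the first $i$ edges of the leg contain exactly $\mathbf 1[z_v<i]$ ascents. We use two colorings of a leg.

- The *standard* coloring is $z_{v^j}=z_v-j\bmod(m+1)$. Its only ascent is edge $z_v+1$, and it has none if $z_v=m$. It makes all rods of the leg tight.
- If $z_v=i\ge2$ and $i\notin I_v$, the *delayed* coloring gives $v^1,\dots,v^m$ their standard colors for $z_v=i-1$. Its ascent is edge $i$, and again all rods of the leg are tight.

Legs are colored in the standard way unless stated otherwise. For an edge $uv$ of $H$ with $u$ positive, all edge rods on $uv$ are tight in each of these cases:

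- $x_u=x_v+1$;
- $x_u\le1$ and $x_v\ge m-1$;
- $(x_u,x_v)=(c+1,c-1)$ with $1\le c\le m-1$, and $uv$ lies in no member of $\mathcal S_c$.

Fix $c$, and partition $V(H)$ into the members of $\mathcal S_c$ and singletons. Contracting the parts gives a tree. So the parts can be ordered in such a way that each edge between two parts has its positive end in the earlier one. Start with color $c$ on the positive vertices and $c-1$ on the negative ones, and raise the parts by one unit, in this order. We call this a *sweep*. All its colorings give solutions in $F$, and they all orient $H$ in the same way.

Let $\Lambda$ be an affine function that vanishes on $F$.

**Claim 1: the colors of the new vertices do not occur in $\Lambda$.** Take $z=0$ on $H$, so that each leg reads $0,m,\dots,1$. Lowering $z$ by one on $v^j,\dots,v^m$, for any $j\ge1$, preserves the orientation and gives a solution in $F$. So every such suffix has coefficient sum zero.

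**Claim 2: the $x$-coefficients of $\Lambda$ form a multiple of $\pi$.** When a sweep raises a member $S$, each $z_v$ with $v\in V(S)$ changes between $i-1$ and $i$ for some $i\notin I_v$. Use the delayed coloring of its leg when $z_v=i$. The two solutions then differ only by one unit on $V(S)$. So the coefficients on $V(S)$ sum to zero, and the rank hypothesis proves the claim.

After subtracting a multiple of the slack, we may assume that $\Lambda$ depends only on $y$.

**Claim 3: the edges of the legs do not occur in $\Lambda$.** Fix $v$. Let $\mu_i$ be the coefficient of the indicator that edge $i$ of its leg is an ascent, and put $\mu_{m+1}=0$. It suffices to show that $\mu_i=\mu_{i+1}$ for $i\in[m]$.

For $i=1$, start from $z=0$ on $H$ and change $z_v$ to $1$. For $i\in I_v\setminus\{1\}$, some sweep has $\{v\}$ as a part and changes $z_v$ between $i-1$ and $i$. For $i\notin I_v$, compare the standard and delayed colorings at a stage of a sweep where $z_v=i$.

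**Claim 4: the edges of $H$ do not occur in $\Lambda$.** Color the positive vertices $m$ and the negative ones $m-1$. Recoloring one positive vertex with $0$ stays in $F$ and reverses exactly the edges of $H$ at that vertex. For a negative vertex, start from the colors $1$ and $0$ and recolor it with $m$. Thus the coefficients of the variables $y_{uv}$, with $u$ positive, sum to zero around each vertex of $H$. Removing leaves one at a time shows that they all vanish.

Hence $\Lambda=0$, and $F$ is a facet. □

**Corollary 3.3.** *For $|C|\ge6$ and $r\ge1$, there is a tree on $(4r+1)|C|$ vertices whose polytope has a facet with two $x$-coefficients in the ratio $2^r$.*

*Proof.* Let $H$ have vertices $u_0,\dots,u_r$ and $v_i,a_i,b_i$ for $1\le i\le r$, with $v_i$ adjacent to $u_{i-1},a_i,b_i,u_i$. Put

$$\pi_{u_i}=2^i,\qquad\pi_{a_i}=\pi_{b_i}=2^{i-1},\qquad\pi_{v_i}=-2^i.$$

For every $i$, put the balanced subtrees

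$$\{v_i,u_{i-1},a_i\},\quad\{v_i,u_{i-1},b_i\},\quad\{v_i,a_i,b_i\},\quad\{v_i,u_i\}$$

in $\mathcal S_1,\mathcal S_2,\mathcal S_3,\mathcal S_4$, respectively. The equations $\delta(S)=0$ determine $\delta$ from $\delta_{u_0}$, so Theorem 3.2 applies. □

## 4. Alternating spiral path inequalities

Let $v_0,\dots,v_t$ be vertices that are declared alternately positive and negative, starting with either sign. Put $z_j=x_{v_j}$ if $v_j$ is positive, and $z_j=m-x_{v_j}$ otherwise.

Let $Q_j$ be a path with $d_j$ edges between $v_j$ and $v_{j+1}$, read from its positive end. Let $P_i^j$ be a path with $i$ edges that starts at $v_j$ if $v_j$ is positive, and ends at $v_j$ otherwise. We consider inequalities of the form

$$\sum_{j=0}^tz_j\ \ge\ \sum_{j=0}^t\sum_{i\in I_j}D(P_i^j)+\sum_{j=0}^{t-1}\theta_jD(Q_j).\tag{6}$$

The ASPI of [3, Definition 4.1] and their symmetric versions are the cases with $I_j=\{1,\dots,k_j\}$, $k_j\ge0$, $\theta_j\ge0$ and

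$$\theta_{j-1}+\theta_j+k_j+k_{j+1}\le m+d_j\qquad(0\le j<t),\tag{7}$$

where $\theta_{-1}=0$.

### 4.1. Spirals with gaps

**Definition 4.1.** *Let the vertices $v_j$ be distinct. Choose sets $I_j\subseteq[m]$ and $T_j\subseteq\{d_j+1,\dots,m\}$, and put*

$$T_j'=\{m+d_j+1-i:i\in T_j\},\qquad T_t=T'_{-1}=\emptyset.$$

*If $I_j$, $T_j$ and $T'_{j-1}$ are pairwise disjoint for every $j$, then (6) with $\theta_j=|T_j|$ is a gapped ASPI.*

**Proposition 4.1.** *The gapped ASPI are valid for $P_{\rm col}(G)$, for every graph $G$.*

*Proof.* Let $\pi_{v_j}=\pm1$ according to the sign of $v_j$, and let $\pi=0$ elsewhere. Give the inner cell $(v_j,c)$ the *index* $c$ if $v_j$ is positive, and $m+1-c$ otherwise.

Place $P_i^j$ as a rod between the cell of index $i$ and an outer level. For $i\in T_j$, place $Q_j$ as a rod between index $i$ at $v_j$ and index $m+d_j+1-i$ at $v_{j+1}$. The disjointness condition says that these rods, with unit weights, form a $\pi$-packing. Its rod inequality is (6). □

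**Theorem 4.2.** *Let $G$ be a path and $|C|\ge3$. Then $P_{\rm col}(G)$ is described by the basic inequalities and the gapped ASPI. It suffices to take $v_0,\dots,v_t$ in their order along $G$, with none of them an internal vertex of a path that occurs in (6).*

*Proof.* Number the vertices $1,\dots,n$ along $G$, and consider a facet with $x$-coefficients $\pi\ne0$. Put $\sigma_0=0$ and $\sigma_i=\pi_1+\dots+\pi_i$.

By Theorem 2.4, there are $n-1$ intervals with linearly independent incidence vectors orthogonal to $\pi$. View the interval $\{i+1,\dots,j\}$ as an edge $ij$ on $\{0,\dots,n\}$; it forces $\sigma_i=\sigma_j$. By independence these edges form a forest with two components, so $\sigma$ takes two values. After scaling, the nonzero entries of $\pi$ are therefore alternately $1$ and $-1$. Call their vertices *marked*.

Fix $(x,y)$ in the relative interior of the facet. As in Theorem 2.4, every packing that is optimal for $y$ defines the facet. Among the optimal integral packings, choose one of minimum total length and, subject to this, with the largest sum of squared lengths. It has no rod with two outer ends, so it is a set of rods with unit weights.

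We claim that no rod has a marked internal vertex. Suppose that $R$ has one. By symmetry, we may assume that the top of $R$ is inner. The first marked internal vertex $v$ of $R$ is then negative. Cut $R$ at its cell on $v$, and write $R=R_1R_2$.

If this cell is not the bottom of a rod of the packing, replace $R$ by $R_1$. Since $D(R_1)\ge D(R)$, this contradicts the minimality of the total length.

So let $R'$ be the rod with this bottom. The walk $R'R_2$ satisfies

$$D(R_1)+D(R'R_2)=D(R)+D(R').$$

If this walk turns back at $v$, then $D(R'R_2)\le0$. Replacing $R$ and $R'$ by $R_1$ alone gives the same contradiction.

Otherwise $R'R_2$ is a rod, and $R'$ reaches $v$ from the same side as $R_1$. The top of $R'$ is not a cell of $R_1$, because the top of $R_1$ is used by $R$ and its internal vertices are unmarked. Hence $|R_1|<|R'|$, and also $|R_1|<|R|$. Replacing $R,R'$ by $R_1,R'R_2$ preserves the value and the total length, and it increases the sum of squares. This contradiction proves the claim.

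Every rod with two inner ends therefore joins consecutive marked vertices. By the correspondence in Proposition 4.1, the rod inequality is a gapped ASPI of the stated form. □

### 4.2. The conjecture of Delle Donne and Marenco

To make the negative result independent of conventions, we now read the ASPI in a wide sense. Vertices may repeat in $v_0,\dots,v_t$, the paths may be walks, and $Q_j$ may have length zero.

**Theorem 4.3.**

1. *If $|C|\le3$ and $G$ is a forest, then $P_{\rm col}(G)$ is described by the basic inequalities and the ASPI with $t\le1$.*
2. *If $|C|\ge4$ and $G$ is a tree containing a path $(1,2,\dots,8)$, then*

$$x_4-x_5+x_6\ \ge\ y_{12}+y_{23}+y_{34}-my_{45}+2y_{56}-y_{67}-y_{78}-1\tag{8}$$

*defines a facet of $P_{\rm col}(G)$ that is not implied by the basic inequalities and the ASPI.*

Since the ASPI form an infinite family, we first rule out obtaining a facet as a limit of them.

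**Lemma 4.4.** *For a fixed forest and a fixed $m$, all ASPI are implied by the basic inequalities and finitely many ASPI.*

*Proof.* Assume the basic inequalities. Then $D(W)\le0$ if the walk $W$ is not a path, since it traverses some edge in both directions. The same holds if $W$ is a path with more than $m$ edges.

If some $Q_j$ is of one of these kinds, setting $\theta_j=0$ strengthens (6) and splits it into two shorter ASPI. So we may assume $d_j\le m$, and (7) gives $k_j,\theta_j\le2m$. For $t=0$, we may drop the terms with $i>m$.

The conditions (7) on $\theta$ have an interval matrix, and (6) is affine in $\theta$. So integral $\theta$ suffice, and finitely many inequalities remain for each $t$.

If $t$ is large enough, there are indices $i<j$ with the same vertex, the same sign, $k_i=k_j$ and $\theta_{i-1}=\theta_{j-1}$. Removing the terms with indices $i,\dots,j-1$ leaves a shorter ASPI. The removed terms form a cyclic sequence of even length that satisfies (7) cyclically.

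Adding $\varepsilon$ and $-\varepsilon$ alternately to the parameters $\theta$ of this cycle preserves (7). Move $\varepsilon$ in each of the two directions until a parameter vanishes, and cut the cycle there. This writes the removed part as a convex combination of two shorter ASPI. Induction on $t$ completes the proof. □

*Proof of Theorem 4.3.* 1. Take a rod inequality with integral $\pi$ and $\theta$, and discard the rods with two outer ends. Split each vertex $v$ into $|\pi_v|$ copies. Distribute the rods that end at each inner cell of $v$, counted with multiplicity, among distinct copies.

For $m=1$ no rod has two inner ends. For $m=2$, such a rod is an edge with top $(u,2)$ and bottom $(v,1)$. So each copy meets at most one such rod, and the inequality is a sum of inequalities that involve one or two copies.

Those with two copies are ASPI with $t=1$, $\theta_0=1$ and $k_0,k_1\le1$, which satisfy (7). Those with one copy are ASPI with $t=0$, unless $I_0=\{2\}$. In that case adding any term $D(P_1^0)\ge0$ to the right side gives a stronger ASPI. Theorem 2.4 now applies.

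2. Inequality (8) can be written as

$$x_4+(m-x_5)+x_6\ge mD(4,5)+2D(6,5)+D(4,3,2,1)+D(6,7,8).$$

It is the gapped ASPI with $(v_0,v_1,v_2)=(4,5,6)$, vertex $4$ positive, and

$$I_0=\{1,3\},\quad I_1=\{1\},\quad I_2=\{1,2\},\quad T_0=\{2,\dots,m\}\setminus\{3\},\quad T_1=\{m-1\},$$

where $P_1^0=P_1^1=(4,5)$ and $P_1^2=(6,5)$. So it is valid.

Let $F$ be its face. Every extension to $G$ of a coloring in the following table lies in $F$. In the first row, $a<b<c$ and $e>f$ are arbitrary colors.

| | $x_1,\dots,x_8$ | $y_{12},\dots,y_{78}$ |
|---|---|---|
| $s_0$ | $a,b,c,0,m,0,e,f$ | 1101010 |
| $s_1$ | 0, 1, 3, 1, 0, 1, 2, 0 | 1100110 |
| $s_2$ | 0, 1, 3, 1, 0, 1, 0, 1 | 1100101 |
| $s_3$ | 0, 1, 3, 1, 0, 2, 1, 0 | 1100100 |
| $s_4$ | 0, 1, 3, 2, 1, 2, 1, 0 | 1100100 |
| $s_5$ | 0, 2, 1, 2, 1, 2, 1, 0 | 1010100 |
| $s_6$ | 1, 0, 1, 2, 1, 2, 1, 0 | 0110100 |
| $s_7$ | 0, 1, 2, 3, 1, 2, 1, 0 | 1110100 |
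| $s_8$ | 0, 1, 2, 3, 2, 3, 1, 0 | 1110100 |
| $s_9$ | 0, 1, 2, 3, 2, 0, 1, 0 | 1110010 |

Call two solutions in $F$ *twins at $U$* if they have the same $y$ and their color vectors differ by the incidence vector of $U$.

**Claim 1: there are twins at $\{4,5\}$, at $\{5,6\}$, and at $\{w\}$ for every vertex $w\notin\{4,5,6\}$.** On the path, use the pair $s_3,s_4$, the pair $s_7,s_8$, and the freedom in $s_0$, which exists since $m\ge3$.

Extend each pair outward from the path. Give every other vertex a color different from the one or two consecutive colors of its parent. For a vertex $w$ off the path, start from any row. Give $w$ the two colors $0,1$ or the two colors $2,3$, whichever avoid the color of its parent, and continue in the same way.

**Claim 2: $F$ is a facet.** Let $\Lambda$ be an affine function that vanishes on $F$. By Claim 1, after subtracting a multiple of the slack of (8), we may assume that $\Lambda$ depends only on $y$.

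Every vertex has color $1$ or $2$ in some solution of $F$. A child of that vertex off the path can then be colored either above or below it. Induction from the leaves shows that the edges off the path do not occur in $\Lambda$.

Comparing $s_7$ with $s_6,s_5,s_4$ eliminates $y_{12},y_{23},y_{34}$. Comparing $s_3$ with $s_1,s_2$ eliminates $y_{67},y_{78}$. Then the pair $s_7,s_9$ eliminates $y_{56}$, and the pair $s_0,s_1$ eliminates $y_{45}$. So $\Lambda=0$.

**Claim 3: every ASPI is valid, and none defines $F$.** Given an ASPI, put

$$\psi_j=z_j-\sum_{i\le k_j}D(P_i^j).$$

This is nonnegative on solutions, because $D(P_i^j)\le\mathbf 1[z_j\ge i]$. Let $\Phi_j$ be the slack of the ASPI formed by $v_0,\dots,v_j$, with $\Phi_{-1}=0$. For $t\ge1$ we have

$$\Phi_t=\Phi_{t-1}+\psi_t-\theta_{t-1}D(Q_{t-1}),\tag{9}$$

$$\Phi_t=\Phi_{t-2}+(z_{t-1}+z_t-m-d_{t-1})+\rho.\tag{10}$$

Here $\rho$ depends only on $y$, and it is nonnegative by (7) and $D\le1$.

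Argue by induction on $t$. If $Q_{t-1}$ is descending, the three terms of (10) are nonnegative. Otherwise the three terms of (9) are. This proves validity, and it shows that every solution with $\Phi_t=0$ has the following property.

$(*)$ If $Q_{t-1}$ is descending, then the colors of its ends differ by exactly $d_{t-1}$. Otherwise $\psi_t=0$.

Suppose that an ASPI defines $F$, and choose it with $t$ minimum. Since (8) has three $x$ variables, $t\ge1$.

We first show that $v_{t-1}\ne v_t$. If these vertices coincide and $d_{t-1}=0$, the middle term of (10) is zero and the other two are nonnegative on all solutions. If they coincide and $d_{t-1}>0$, the closed walk $Q_{t-1}$ is never descending, so the terms of (9) are nonnegative on all solutions. In either case each term vanishes on $F$, and so it is a multiple of $\Phi_t$. The last term has no $x$ variables, so it is zero. Hence a shorter ASPI defines $F$, a contradiction.

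Now take twins at a set $U\ni v_t$. The function $\psi_t$ has different values on them. By $(*)$, $Q_{t-1}$ is descending in both, and $v_{t-1}\in U$. Since $v_{t-1}\ne v_t$, Claim 1 forces $v_t\in\{4,5,6\}$. A descending walk is a path, so two cases remain.

- If $v_t\in\{4,5\}$, the twins at $\{4,5\}$ give $Q_{t-1}=(4,5)$. But $s_7$ has $x_4-x_5=2$, contrary to $(*)$.
- If $v_t=6$, the twins at $\{5,6\}$ give $Q_{t-1}=(6,5)$. But $s_3$ has $x_6-x_5=2$, contrary to $(*)$.

This proves Claim 3.

Finally, suppose that the basic inequalities and the ASPI implied (8). By Lemma 4.4, finitely many of them would suffice. They are all valid and $F$ is a facet, so by Farkas' lemma one of them would define $F$. A basic inequality has no $x$ variables, and Claim 3 excludes the ASPI. □

## 5. Final remarks

The expectation in [3] that alternating inequalities describe the polytope of a path is correct once the spirals may skip lengths. Trees behave differently: by Corollary 3.3, for $|C|\ge6$ no family with bounded integral $x$-coefficients describes them all. On forests, separation is nevertheless possible in time polynomial in $|V|$ and $|C|$, by linear programming over (3).

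We do not claim that the descriptions in Theorems 2.4 and 4.2 are irredundant, or that eight is the least number of vertices of a path for which the conjecture fails. It would be of interest to determine exactly which gapped ASPI define facets. It also remains open which further inequalities are needed when $G$ has cycles, where the numbers $h_v$ in Lemma 2.2 need not exist.
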